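# Trading accuracy for tests in non-adaptive threshold group testing with a gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** In threshold group testing, a pool is positive if it holds at least $u$ defective items, negative if it holds at most $\ell$, and arbitrary otherwise. We consider fixed thresholds with gap $g=u-\ell-1\ge1$, a set $S$ of between $u$ and $d$ defectives among $n$ items, and up to $e$ erroneous outcomes. Bui, Cheraghchi and Echizen recover $S$ up to $g$ false negatives and $O(|S|)$ false positives with $O(d^u(e+d\log n))$ non-adaptive tests. Cheraghchi's designs use fewer tests, but their number still grows as $d^{g+2}$.

We show that $O(d^{g+1}(e+\delta^{-1}\log n))$ tests suffice for $g$ false negatives and $\max\{g,\delta|S|\}$ false positives, for every $\delta\in[1/d,1]$. Decoding takes $2^{O(\sqrt{\log n\log d})}$ time per test. For constant $\delta$, large $d$ and $n\ge d^{2g+8}$, we prove that this number of tests is optimal up to a constant factor. For the same range of $n$, we also determine, within a factor $O(\log d)$, the number of tests needed for $a$ false positives and $b$ false negatives, for all $a,b$ between $g$ and a small constant multiple of $d$. The designs are probabilistic constructions, and each works for all defective sets.

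## I. Introduction

Group testing, which goes back to Dorfman [1], locates a few defective items in a large population by testing pools of items. Damaschke [2] introduced threshold group testing (TGT), in which a pool needs $u$ defectives to be surely positive and is surely negative only when it has at most $\ell$. He showed that, in the worst case, up to $g=u-\ell-1$ false positives and $g$ false negatives must be accepted. He also gave adaptive strategies that trade accuracy for tests.

We study non-adaptive TGT in the "for all" model. One list of pools must work for every defective set, every behavior inside the gap, and every pattern of at most $e$ erroneous outcomes. As in [5], the thresholds are constants.

Chen and Fu [3] reached the best possible accuracy with $O((e+1)d^{u+1}\log n)$ tests. Bui, Cheraghchi and Echizen [4] lowered this to $O(d^u(e+d\log n))$. They also obtained faster decoders by accepting more misclassified items, although these decoders still examine every $u$-subset of the items. Cheraghchi [5] showed that $O(d^{g+2}\log d\log(n/d))$ tests suffice, without giving an efficient decoder. He also showed that the exponent $g+2$ is necessary at the best accuracy. Other work treats the gap-free case [6], random behavior inside the gap [7], or gap-free recovery with vanishing error probability [8], [9].

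In classical group testing, accepting $O(d)$ false positives saves a factor of about $d$ in the number of tests [10]–[12]. In [4], by contrast, relaxing the accuracy saves no tests. We determine how many it can save.

### A. Contributions

Suppose that $a$ false positives and $b$ false negatives are allowed, and put
$$m=\min\{a,b\}+1,\qquad M=\max\{a,b\}+1 .$$

The first contribution (Theorem 2) is that, for all $g\le a,b\le d$, it suffices to use
$$O\!\left(\Big(\frac dm\Big)^{g+1}\Big(e+\frac{md}{M}\log n\Big)\right)\tag{1}$$
tests. The decoder for this general result is an exhaustive search.

The second and main contribution (Theorem 3) is a fast algorithm for $b=g$. It returns at most $\max\{g,\delta|S|\}$ false positives from $O(d^{g+1}(e+\delta^{-1}\log n))$ tests. Its decoding time is $n^{o(1)}$ when $d$ and $e$ are $n^{o(1)}$.

The third contribution (Theorem 4) is a lower bound for all non-adaptive designs, valid for large $d$ and $n\ge d^{2g+8}$. It matches (1) within a factor $O(\log d)$ when $M$ is at most a small constant multiple of $d$. It matches Theorem 3 within a constant factor when $\delta$ is constant. In particular, the guarantee of [4, Theorem 7] takes $\Theta(d^{g+1}(e+\log n))$ tests.

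### B. Comparison

Table I lists the results for fixed thresholds. There, $t$ is the number of tests in the same row and $w=(\lfloor|S|/(\ell+1)\rfloor+u-1)g$.

| Scheme | False pos. | False neg. | Number of tests | Decoding time |
|---|---|---|---|---|
| [3] | $g$ | $g$ | $O((e+1)d^{u+1}\log n)$ | $tn^u\,\mathrm{poly}(d)$ |
| [4, Thm. 6] | $g$ | $g$ | $O(d^u(e+d\log n))$ | $tn^u\,\mathrm{poly}(d)$ |
| [4, Thm. 7] | $w$ | $g$ | $O(d^u(e+d\log n))$ | $O(tn^u)$ |
| [4, Thm. 8] | $g$ | $2g$ | $O(d^u(e+d\log n))$ | $O(tn^u)+t\,\mathrm{poly}(d)$ |
| [5], $e=O(d\log\frac nd)$ | $g$ | $g$ | $O(d^{g+2}\log d\log\frac nd)$ | exhaustive |
| **Theorem 2** | $a$ | $b$ | (1) | exhaustive |
| **Theorem 3(A)** | $\max\{g,\delta\lvert S\rvert\}$ | $g$ | $O(d^{g+1}(e+\delta^{-1}\log n))$ | $O(tn^{g+1})$ |
| **Theorem 3(B)** | same | $g$ | $O(d^{g+1}(e+\delta^{-1}\log n))$ | $t\,2^{O(\sqrt{\log n\log d})}$ |
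| **Theorem 3(C)** | same | $g$ | $O(d^{g+1}(e+\delta^{-1}\log n+\log^4n))$ | $t\,\mathrm{poly}(d,\log n)$ |

*Table I. Previous and proposed schemes.*

*1) Number of tests.* The choice $\delta=1/(\ell+1)$ gives at most $w$ false positives. Compared with [4, Theorem 7], it divides the $\log n$ term by $d^{\ell+1}$ and the error term by $d^\ell$. Without errors, and for $n\ge d^2$, it saves a factor $d\log d$ over [5]. The choice $\delta=1/d$ implies the guarantees of [4, Theorems 6 and 8].

*2) Decoding time.* Version (A) replaces $n^u$ by $n^{g+1}$. Versions (B) and (C) do not enumerate the items, and are faster when $d$ is small compared with $n$.

## II. Preliminaries

### A. Notations

Throughout, $0\le\ell<u$ are fixed, $g=u-\ell-1\ge1$, $r=g+1$, and $u\le d\le n$. Constants, including those in $O(\cdot)$ and $\mathrm{poly}(\cdot)$, may depend on $\ell$ and $u$. Logarithms have base 2. Running times refer to a word RAM in which a description of the design is stored.

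We use two standard estimates. A binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $\exp(-\mu/8)$. For $1\le j\le N$, we have $\sum_{i\le j}\binom Ni\le(3N/j)^j$.

### B. Problem definition

A design is a list of $t$ pools $P\subseteq[n]$, also called tests. Given an outcome vector $\mathbf y\in\{0,1\}^t$, a test $P$ is *erroneous* for $S$ if it is positive although $|P\cap S|\le\ell$, or negative although $|P\cap S|\ge u$. A set $S$ is *consistent* with $\mathbf y$ if $u\le|S|\le d$ and at most $e$ tests are erroneous for it. The promise $|S|\ge u$ is the usual one [2], [5].

**Definition 1.** An *$(a,b)$-scheme* is a design together with a decoder $\mathbf y\mapsto S'$ such that $|S'\setminus S|\le a$ and $|S\setminus S'|\le b$ for every $S$ consistent with $\mathbf y$. We always take $a,b\ge g$.

## III. Review of the work of Bui, Cheraghchi and Echizen

For fixed thresholds, the result we improve reads as follows.

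**Theorem 1** ([4, Theorem 7]). *Let $u<d$ and $n\ge\exp(2)(d+u)^2/u$. With $t=O(d^u(e+d\log(n/d)))$ tests and $O(tn^u)$ decoding time, one can find $S'$ with $|S'\setminus S|\le w$ and $|S\setminus S'|\le g$.*

Following Chen and Fu [3], its decoder keeps the $u$-sets that lie in at most $e$ negative pools. Every $u$-subset of $S$ survives, and a generalized disjunct matrix eliminates every $u$-set with at most $\ell$ defectives.

We keep the idea of a hypergraph of surviving sets and change it in three ways.

1. A constant-size gadget lets us work with $r$-sets in place of $u$-sets.
2. We let some sets without defectives survive, provided that few of them are pairwise disjoint. This is what brings the exponent below $g+2$.
3. We run the elimination on hashed items, which makes it fast.

## IV. Improved upper bounds on the number of tests

**Theorem 2.** *For all $g\le a,b\le d$ and $e\ge0$, there is an $(a,b)$-scheme whose number of tests is (1).*

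Put $L=1+\lfloor(M-m)/(3m)\rfloor$, so that $L\ge M/(4m)$. For $\max\{u,m\}\le s\le d$, put
$$L_s=\min\big\{L,\ \max\{1,\lfloor s/(8mu)\rfloor\}\big\}.$$
Since $M\le2d$, we have
$$L_s\cdot md/M\ge s/(32u).\tag{2}$$

An *$s$-configuration* consists of a set $V\subseteq[n]$ with $|V|\le3s$ and pairwise disjoint subsets $A,X_1,\dots,X_{L_s}$ of $V$. We require $|X_i|=m$ and $|A|+m\ge\max\{u,s/2\}$, and we call the $X_i$ *blocks*. A test $P$ *isolates* $X_i$ if $P\cap V$ is a $u$-subset of $A\cup X_i$ with at least $r$ elements in $X_i$.

**Lemma 1.** *There is a design of size (1) in which every $s$-configuration has a block isolated by more than $2e$ tests.*

*Proof.* We mix pools of several densities, as in [5]. For each power of two $\sigma\in(m,2d]$, take
$$\big\lceil C(\sigma/m)^r\big(e+(md/M)\log n\big)\big\rceil$$
independent pools, each containing each item independently with probability $1/\sigma$. The total is (1).

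Fix an $s$-configuration and the scale $\sigma\in(s,2s]$. The number of $u$-subsets of $A\cup X_i$ with at least $r$ elements in $X_i$ is at least
$$\binom mr\binom{|A|+m-r}{\ell}\Big/\binom ur=\Omega(m^rs^\ell).$$
Each equals $P\cap V$ with probability at least $\sigma^{-u}(1-1/\sigma)^{3s}\ge\sigma^{-u}/64$. No test isolates two blocks.

By (2), the number of tests of this scale that isolate some block is therefore binomial with mean $\Omega(C(eL_s+s\log n))$. There are $n^{O(s)}$ configurations. For large $C$, a union bound over $s$ and the configurations shows that, with positive probability, this number always exceeds $2eL_s$. ∎

*Proof of Theorem 2.* Use the design of Lemma 1. The decoder picks a consistent set $S_0$ of maximum size $s$ and sets $K_0=U_0=S_0$. In step $i$, it looks for a consistent set $S_i$ with $|S_i\setminus U_{i-1}|\ge m$ or $|K_{i-1}\setminus S_i|\ge m$. If there is one, it sets
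$$U_i=U_{i-1}\cup S_i,\qquad K_i=K_{i-1}\cap S_i .$$
Otherwise it stops with the current sets $K\subseteq U$.

At step $i$, cut as many disjoint $m$-element blocks as possible from each of $S_i\setminus U_{i-1}$ and $K_{i-1}\setminus S_i$. A step that yields $\beta\ge1$ blocks enlarges $U\setminus K$ by at most $\beta m+2(m-1)\le3m\beta$. Blocks from different steps are disjoint.

If $s<m$, no step occurs. Otherwise we claim that fewer than $L_s$ blocks are produced. Suppose that the count first reaches $L_s$ at step $j$, and let $V=U_j$. Then $|U_{j-1}\setminus K_{j-1}|\le3m(L_s-1)$, so $|V|\le3s$.

We construct a configuration in which each block $X$ has a *carrier*, meaning a consistent set containing $A\cup X$, and a *witness*, meaning a consistent subset of $V\setminus X$. A test isolating $X$ has $u$ elements of the carrier and at most $\ell$ of the witness, so it is erroneous for one of them. Hence at most $2e$ tests isolate $X$, contradicting Lemma 1.

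*Case 1: $|K_{j-1}\setminus S_j|\ge mL_s$.* Take all $L_s$ blocks inside this difference and let $A$ be the rest of $S_0$. Then $|A|+m=s-m(L_s-1)\ge\max\{u,s/2\}$. The carrier is $S_0$ and the witness is $S_j$. This case always applies when $L_s=1$, because then $j=1$ and $|S_0\setminus S_1|\ge|S_1\setminus S_0|$.

*Case 2: otherwise.* Now $L_s\ge2$, so $8muL_s\le s$ and $|K_j|\ge s-4mL_s\ge s/2\ge u$. Take $A=K_j$ and any $L_s$ of the blocks produced. A block from $S_i\setminus U_{i-1}$ has carrier $S_i$ and witness $S_0$. For a block from $K_{i-1}\setminus S_i$, these roles are exchanged.

This proves the claim. At termination, therefore, $|U\setminus K|\le3m(L-1)\le M-m$. Moreover, every consistent $S$ satisfies $|S\setminus U|\le m-1$ and $|K\setminus S|\le m-1$, so $|U\setminus S|$ and $|S\setminus K|$ are at most $M-1$. The decoder outputs $U$ if $b\le a$, and $K$ otherwise. ∎

## V. Improved non-adaptive algorithms

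**Theorem 3.** *Let $1/d\le\delta\le1$ and $e\ge0$. For each line below, there is a design with $t$ tests and a deterministic decoder whose output satisfies*
$$|S\setminus S'|\le g,\qquad|S'\setminus S|\le\max\{g,\delta|S|\}$$
*for every consistent $S$.*

- *(A) $t=O(d^{g+1}(e+\delta^{-1}\log n))$, with decoding time $O(tn^{g+1})$.*
- *(B) $t=O(d^{g+1}(e+\delta^{-1}\log n))$, with decoding time $t\,2^{O(\sqrt{\log n\log d})}$.*
- *(C) $t=O(d^{g+1}(e+\delta^{-1}\log n+\log^4n))$, with decoding time $t\,\mathrm{poly}(d,\log n)$.*

We first describe an intermediate object from which $S'$ can be computed. We then give the design and the decoder, followed by their correctness and complexity. The parameters are
$$\zeta=1+2r^{2r+1},\quad\kappa=\zeta+2r,\quad\varepsilon=\frac\delta\kappa,\quad\gamma=2^{-r-1},\quad\eta=\frac{\gamma\varepsilon}{8(r+1)},$$
$$\Pi=(r+1)d+1,\qquad\Lambda=r(r\Pi)^r .$$

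### A. Decoding from a sketch

Let $W\subseteq[n]$, and let $\mathsf F$ be a family of nonempty subsets of $W$, each of size at most $r$. A member of $\mathsf F$ is *false* if it is disjoint from $S$. We call $\mathsf F$ an *$L$-sketch* of $S$ if:

- (F1) every $r$-subset of $S$ contains a member of $\mathsf F$;
- (F2) there are no $L+1$ pairwise disjoint false members.

For $T\subseteq V\subseteq W$, a *conflict* of $T$ in $V$ is either an $r$-subset of $T$ containing no member, or a member contained in $V\setminus T$. Algorithm 1 maintains a set without conflicts while adding the items one at a time, in the manner of iterative compression [15].

> **Algorithm 1.** Input: $W$ and $\mathsf F$. Start with $V=T=B=\emptyset$. For each $v\in W$:
>
> 1. Add $v$ to $V$ and build a search tree of depth at most $2g+1$ with root $T$. Assign to each node $T'$ one of its conflicts in $V$, if it has any. If the node has depth less than $2g+1$, its children are the sets $T'\triangle\{z\}$ for $z$ in that conflict.
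> 2. If some node has no conflict, replace $T$ by that node.
> 3. Otherwise let $Z$ be the union of $\{v\}$ and all assigned conflicts. Remove $Z$ from $V$ and $T$, and add it to $B$.
>
> Output $S'=T\cup B$.

**Lemma 2.** *Given an $L$-sketch as a lookup table, Algorithm 1 runs in time $O(|W|^r)$. Its output satisfies $|S\setminus S'|\le g$ and $|S'\setminus S|\le\max\{g,\kappa L\}$.*

*Proof.* After each iteration, $T$ has no conflict in $V$. For Step 3, this holds because $v\in Z$ and deleting items creates no conflict.

We claim that each set $Z$ in Step 3 contains a false member. Suppose that it does not. Then $|(T\setminus S)\cap Z|\le g$, since every $r$-subset of $T$ contains a member. Also $|(S\setminus T)\cap(Z\setminus\{v\})|\le g$, by (F1) and the absence of conflicts before $v$ was added. Thus
$$|(T\triangle S)\cap Z|\le2g+1 .$$

The conflict assigned to any node $T'$ contains an element of $(T'\triangle S)\cap Z$. Indeed, a conflict of the first kind contains a non-defective by (F1), and one of the second kind contains a defective because it is not false. So we can walk from the root to depth $2g+1$, reducing $|(T'\triangle S)\cap Z|$ at each step. This quantity is still positive at the last node, a contradiction.

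The sets $Z$ are disjoint, so Step 3 occurs at most $L$ times. The tree has at most $2r^{2r}$ nodes, so $|Z|\le\zeta$ and $|B|\le\zeta L$. Moreover $|T\setminus S|\le rL+g$, since otherwise $T\setminus S$ contains $L+1$ disjoint $r$-sets, each containing a false member. Hence
$$|S'\setminus S|\le g+(r+\zeta)L\le\max\{g,\kappa L\}.$$
No member is disjoint from $S'$, so (F1) gives $|S\setminus S'|\le g$.

Finally, each conflict of a node $T'$ contains $v$ or an element of $T'\triangle T$. Only $O(|W|^{r-1})$ sets must therefore be checked per node, and there are $O(|W|)$ nodes in total. ∎

### B. The design

*1) Gadgets.* A *gadget* consists of pairwise disjoint sets $Q,C_1,\dots,C_u\subseteq[n]$. We call the $C_i$ *cells*. The tests of the gadget are $C_1\cup\dots\cup C_u$ and the $\binom u\ell$ unions of $Q$ with $\ell$ cells. The gadget is *cleared* if the first test is positive and all the others are negative.

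Cheraghchi [5] raises the lower threshold by adding $\ell$ defectives to a pool through a matrix product. The gadget pursues the same aim at constant cost, and its outcomes certify that the added defectives are present.

**Lemma 3.** *Suppose that no test of a gadget is erroneous. If the gadget is cleared, then $|Q\cap S|\le g$. If $Q\cap S=\emptyset$ and each cell has exactly one defective, then the gadget is cleared.*

*Proof.* In a cleared gadget the cells hold at least $\ell+1$ defectives. The $\ell$ cells with the most defectives then hold at least $\ell$: either each of them has one, or they hold all the defectives in the cells. Their union with $Q$ is negative, so $|Q\cap S|\le u-1-\ell=g$. In the second situation, the first test has $u$ defectives and the others have $\ell$. ∎

*2) Hash maps.* Call maps $h_1,\dots,h_N:[n]\to[q]$ *suitable* if $q\ge d$, $N\log q\ge4\eta^{-1}\log n$, and
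$$\sum_{j=1}^N\big(|V|-|h_j(V)|\big)\le\eta N|V|\qquad\text{whenever }|V|\le(r+1)d.\tag{3}$$

*List recovery* takes $N$ lists of at most $\Lambda$ symbols each. It returns a set $W\subseteq[n]$ containing every item $x$ for which $h_j(x)$ is in the $j$th list for at least $\gamma N$ indices $j$. Its use for fast group testing goes back to [11]–[13]. The next lemma is proved in the Appendix.

**Lemma 4.** *Suitable maps exist with each of the following parameters.*

- *(A) $N\log q=O(\delta^{-1}\log n)$ and $q=n$, with $W=[n]$.*
- *(B) $N\log q=O(\delta^{-1}\log n)$, with $q$, $|W|$ and the recovery time at most $2^{O(\sqrt{\log n\log d})}$.*
- *(C) $N\log q=O(\delta^{-1}\log n+\log^4n)$, with $q$, $|W|$ and the recovery time at most $\mathrm{poly}(d,\log n)$.*

*3) Layers.* Fix suitable maps. Put $\theta=\lfloor8e/(\gamma N)\rfloor$ and $\tau=\lceil C(\theta+\log q)\rceil$, where $C$ is a large constant. The design has $N$ *layers*.

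For each power of two $\sigma<2d$, layer $j$ has $\sigma^r\tau$ independent gadgets, drawn as follows with $p=1/(2u\sigma)$.

- Form $\Gamma\subseteq[q]$ by including each symbol independently with probability $p$, and set $Q=h_j^{-1}(\Gamma)$.
- Independently give each item at most one label from $[u]$, each label having probability $p$. Let $C_i$ consist of the items outside $Q$ with label $i$.

The number of tests is
$$t=O(Nd^r\tau)=O\big(d^r(e+N\log q)\big).\tag{4}$$

Fix $S$ of size $s\in[u,d]$ and the scale $\sigma\in[s,2s)$. A gadget of this scale in layer $j$ is *clean* if $\Gamma\cap h_j(S)=\emptyset$ and each label is given to exactly one defective. This has probability at least
$$(1-p)^s(sp/u)^u(1-up)^s\ge c_1:=\tfrac14(2u)^{-2u}.$$

A layer is *poor* if it has fewer than $c_1\sigma^r\tau/2$ clean gadgets. An $r$-subset of $[q]\setminus h_j(S)$ is *weak* in layer $j$ if it lies in $\Gamma$ for at most $2\theta$ clean gadgets of that layer. Let $\nu_j$ be the largest number of pairwise disjoint weak sets in layer $j$.

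**Lemma 5.** *The gadgets can be chosen so that, for every $S$ of size $s\in[u,d]$, at most $\gamma N/8$ layers are poor and*
$$\sum_{j\text{ not poor}}\nu_j<\gamma\varepsilon sN/8.\tag{5}$$

*Proof.* Fix $S$. Layers are poor independently, each with probability at most $\exp(-c_1s\tau/8)$. For large $C$, the first assertion therefore fails with probability at most
$$2^N\exp(-c_1\gamma s\tau N/64)\le q^{-sN}\le n^{-3s}.$$

Now condition on which gadgets are clean. This reveals nothing about the symbols outside $h_j(S)$. In a layer that is not poor, the number of clean gadgets whose $\Gamma$ contains a given $r$-set of such symbols is binomial. Its mean is at least $c_1(2u)^{-r}\tau/2\ge4\theta$. The set is thus weak with probability at most $\exp(-c_2\tau)$, where $c_2=c_1(2u)^{-r}/16$. These events are independent for disjoint sets in one layer and across layers.

Let $\omega=\lceil\gamma\varepsilon sN/8\rceil$. If (5) fails, some $\omega$ such independent events occur. The probability of this is at most
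$$\binom{Nq^r}{\omega}\exp(-c_2\tau\omega)\le\Big(\frac{24q^r}{\gamma\varepsilon}\exp(-c_2\tau)\Big)^{\omega}\le q^{-\omega}\le n^{-3s}.$$
Here we used $1/\varepsilon\le\kappa q$, took $C$ large, and applied $N\log q\ge4\eta^{-1}\log n$. Since $\sum_{s\ge1}2n^sn^{-3s}<1$, a valid choice exists. ∎

### C. The decoder

Fix a design from Lemma 5. Step 2 below compresses a hypergraph by the sunflower argument of Erdős and Rado [14].

> **Algorithm 2.** Input: the outcome vector.
>
> 1. For each layer $j$, form a hypergraph $\mathbb H_j$. Its edges are the $r$-subsets of $[q]$ that lie in $\Gamma$ for at most $\theta$ cleared gadgets of the layer, counting all scales.
> 2. In each layer, call $\mathrm{Expand}(\emptyset)$, where $\mathrm{Expand}(J)$ does the following.
>    - If $|J|=r$, record $J$ as a *core* and return.
>    - Greedily find a maximal family of edges containing $J$ whose parts outside $J$, called *petals*, are pairwise disjoint.
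>    - If there are at least $\Pi$ petals, record $J$ as a core. If this happens for $J=\emptyset$, instead *abandon* the layer, leaving it without cores.
>    - If there are fewer than $\Pi$ petals, call $\mathrm{Expand}(J\cup\{z\})$ for every $z$ in a petal.
> 3. Obtain $W$ by list recovery, taking the union of the cores of layer $j$ as the $j$th list.
> 4. Let $\mathsf F$ consist of the nonempty $I\subseteq W$ with $|I|\le r$ for which $h_j(I)$ is a core of layer $j$ for at least $\gamma N$ layers.
> 5. Run Algorithm 1 on $W$ and $\mathsf F$.

A layer has at most $(r\Pi)^r$ cores, so the lists in Step 3 have size at most $\Lambda$.

In a layer that is not abandoned, every edge $E$ contains a core. Indeed, if a call has $J\subsetneq E$ and $J$ is not recorded, then $E\setminus J$ meets a petal by maximality. The recursion therefore continues inside $E$.

### D. Correctness

Let $S$ be consistent, $s=|S|$ and $L=\lfloor\varepsilon s\rfloor$. Since $\kappa L\le\delta s$, by Lemma 2 it suffices to prove that $\mathsf F$ is an $L$-sketch of $S$.

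Call a layer *good* if it is not poor and has at most $\theta$ erroneous tests. At most $\gamma N/8+e/(\theta+1)\le\gamma N/4$ layers are not good. In a good layer, Lemma 3 gives two facts.

- Every $r$-subset of $h_j(S)$ is an edge. A cleared gadget whose $\Gamma$ contains this subset must have an erroneous test.
- Every edge disjoint from $h_j(S)$ is weak. Among the clean gadgets whose $\Gamma$ contains it, at most $\theta$ are cleared, and each of the others has an erroneous test.

*Proof of (F1).* An abandoned good layer has $\nu_j\ge\Pi-s\ge s$. By (5), there are at most $\gamma N/8$ such layers.

Let $X$ be an $r$-subset of $S$. By (3), $h_j$ fails to be injective on $X$ in at most $\eta Nr\le\gamma N/8$ layers. Hence at least $N/2$ layers are good, not abandoned, and have $h_j$ injective on $X$.

In each of these layers, $h_j(X)$ is an edge and contains a core $h_j(I)$ with $\emptyset\ne I\subseteq X$. One set $I$ occurs in at least $N/2^{r+1}=\gamma N$ layers. Then $I\subseteq W$ and $I\in\mathsf F$.

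*Proof of (F2).* Suppose that $I_1,\dots,I_{L+1}$ are disjoint false members. Since $L+1\le s$, the set $V=S\cup I_1\cup\dots\cup I_{L+1}$ has at most $(r+1)s$ elements. There are at least $\gamma N(L+1)$ pairs $(i,j)$ for which $h_j(I_i)$ is a core of layer $j$. We bound their number in three groups.

First, at most $\gamma N(L+1)/4$ pairs have a layer that is not good.

Second, consider the pairs for which $h_j(I_i)$ meets $h_j(S\cup I_1\cup\dots\cup I_{i-1})$. Layer $j$ has at most $|V|-|h_j(V)|$ of them. By (3), their total is at most $\eta N(r+1)s=\gamma\varepsilon sN/8$.

Third, the remaining pairs in a good layer $j$ give cores that are pairwise disjoint and avoid $h_j(S)$. Each is an edge or has $\Pi$ disjoint petals. Extend them to edges one at a time, avoiding $h_j(S)$, the other cores and the petals already chosen. This is possible because at most $s+rL<\Pi$ symbols are forbidden. The resulting edges are disjoint and weak, so there are at most $\nu_j$ of them. By (5), this group has fewer than $\gamma\varepsilon sN/8$ pairs.

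Since $\varepsilon s<L+1$, the three groups contain fewer than $\gamma N(L+1)/2$ pairs in total, a contradiction.

### E. Decoding complexity

Step 1 takes $O(tq^r)$ time. In Step 2, each layer has at most $q^i$ calls of depth $i$, each costing $O(q^{r-i})$. Steps 4 and 5 take $O(N|W|^r)$ time.

Since $N\le t$, the total is $O(t(q^r+|W|^r))$ plus the time for list recovery. Substituting the three cases of Lemma 4 here and in (4) proves Theorem 3. ∎

## VI. Lower bounds on the number of tests

**Theorem 4.** *There is $c=c(\ell,u)>0$ such that the following holds for every $(a,b)$-scheme with $t$ tests and $n\ge d^{2g+8}$.*

*(i) If $M\le cd$, then*
$$t=\Omega\!\left(\Big(\frac dm\Big)^{g+1}\Big(e+\frac{md}{M}\cdot\frac{\log n}{\log d}\Big)\right).$$

*(ii) Suppose that $m$ is fixed, $d$ is sufficiently large in terms of $\ell,u,m$, and either $M\le d/8$ or $b\le a\le\sqrt n$. Then $t=\Omega(d^{g+1}(e+\log n))$, with a constant that may depend on $m$.*

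By taking $c$ small, we may assume that $d$ is large in both parts. Put $x=2m$ and $L=\lceil M/m\rceil$, so that $xL\le4M$.

### A. Hidden sets

Given $D\subseteq[n]$, a test $P$ *exposes* a set $X$ if $|P\cap D|\le\ell$ and $|P\cap X|\ge r$. An $x$-subset of $[n]\setminus D$ is *hidden by $D$* if at most $e$ tests expose it.

**Lemma 6.** *Under either hypothesis of Theorem 4, no set $D$ with $u\le|D|\le d/2$ hides $L$ pairwise disjoint sets.*

*Proof.* Suppose that $D$ hides disjoint sets $X_1,\dots,X_L$.

If $b\le a$, declare $P$ positive exactly when $|P\cap D|>\ell$. Then $D$ is consistent. So is each $D\cup X_i$, because every test erroneous for it exposes $X_i$. The output must contain at least $x-b=m+1$ elements of each $X_i$. Thus $|S'\setminus D|\ge L(m+1)>a$, a contradiction.

If $a<b$, then $M\le d/8$, so $S^*=D\cup\bigcup_iX_i$ has size at most $d$. Declare $P$ positive exactly when $|P\cap S^*|\ge u$. Then $S^*$ is consistent. So is each $S^*\setminus X_i$, again because its erroneous tests expose $X_i$. The output must omit at least $x-a=m+1$ elements of each $X_i$. Thus $|S^*\setminus S'|>b$, a contradiction. ∎

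The next lemma removes the influence of large pools. It plays the role of the restriction step in lower bounds for generalized cover-free families [16].

**Lemma 7.** *For each $j\in\{r-1,r\}$ there is a set $D_0$ with $u\le|D_0|\le d/4$ such that*
$$\sum_{P:\,|P\cap D_0|\le\ell}(|P|/n)^j=O(t/d^j).$$

*Proof.* Let $D_0$ be the union of $\ell+1$ uniformly random disjoint sets of size $k_0=\lfloor d/(4(\ell+1))\rfloor$. If $|P\cap D_0|\le\ell$, one of these sets misses $P$. With $p=|P|/n$, the expected contribution of $P$ is therefore at most
$$(\ell+1)p^j(1-p)^{k_0}\le(\ell+1)(j/k_0)^j.$$
Summing over the tests proves the lemma. ∎

We call the tests in this sum *live*. Only live tests can expose a set when $D\supseteq D_0$.

### B. The error term

This argument extends [11, Lemma 4]. Take $D_0$ for $j=r$. The *load* of a set is the number of live tests containing at least $r$ of its elements.

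Let $G\subseteq[n]\setminus D_0$ have at least $n/2$ elements. A uniformly random $x$-subset of $G$ has at least $r$ elements in $P$ with probability at most $(2x|P|/n)^r$. Its expected load is thus at most
$$\mu:=C_1t(m/d)^r$$
for a constant $C_1$. Choose $\lfloor|G|/x\rfloor\ge2L$ disjoint $x$-subsets at random. By Markov's inequality, the expected number of them with load at most $2\mu$ is at least $L$. Hence
$$G\text{ contains }L\text{ disjoint }x\text{-sets of load at most }2\mu.\tag{6}$$
Lemma 6 with $D=D_0$ forces $2\mu>e$. Therefore $t=\Omega(e(d/m)^r)$ in both parts of the theorem.

### C. Proof of part (i)

We use the private-subset method for cover-free families [17], [18]. We may assume that $t\le d^{r+1}\log n$, since otherwise the bound on the remaining term already holds. Put
$$v=\Big\lfloor\frac{\log n}{2(r+3)\log d}\Big\rfloor\ge1 .$$
The number of sets of at most $v$ tests is at most $(3d^{r+1}\log n/v)^v\le d^{(r+3)v}\le\sqrt n$.

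Call an item *exceptional* if it lies in an intersection of at most $v$ tests that has fewer than $2d$ elements. At most $2d\sqrt n$ items are exceptional. Apply (6) to the non-exceptional items outside $D_0$, obtaining $X_1,\dots,X_L$.

Assign each test counted in the load of $X_i$ to an element of $X_i$ that it contains. Divide the tests assigned to each element into as few groups of size at most $v$ as possible. There are at most $2\mu L/v+4M$ groups.

The intersection of each group contains a non-exceptional item, so it has at least $2d$ elements. From each intersection, add to $D_0$ some $\ell+1$ items outside $\bigcup_iX_i$. With respect to the resulting set $D$, no test exposes any $X_i$. Lemma 6 forces $|D|>d/2$, and hence
$$(\ell+1)(2\mu L/v+4M)>d/4 .$$
For $c\le1/(32(\ell+1))$, this gives $\mu=\Omega(dv/L)=\Omega(dvm/M)$. Together with the error term, this proves (i). ∎

### D. Proof of part (ii)

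It remains to rule out $t\le c'd^r\log n$ for a small constant $c'$. We show that one random set hides many sets at once, which avoids the loss of $\log d$.

Take $D_0$ for $j=r-1$, and put
$$J=\binom xr,\qquad\alpha=\frac1{4J},\qquad k=\Big\lfloor\frac d{4(\ell+1)J}\Big\rfloor,\qquad k'=\lfloor\alpha k/2\rfloor .$$
A *sample* is a sequence of $k$ independent uniform items. For $Y\in[n]^r$, let $\rho(Y)$ be the probability that a sample meets every live test containing all entries of $Y$.

*Claim.* For some $\lambda=O(1+t/d^r)$, a uniform $Y$ satisfies $\rho(Y)\ge2^{-\lambda}$ with probability at least $1-2\alpha$.

To prove the claim, write $Y=(Y',y)$, and let $R$ be the set of live tests containing the $r-1$ entries of $Y'$. By Lemma 7 and Markov's inequality, there is $R_0=O(t/d^{r-1})$ such that $|R|\le R_0$ with probability at least $1-\alpha$. Fix such a $Y'$, and set
$$\beta=2^{-(R_0+1)/k'},\qquad2^{-\lambda}=\beta/4,\qquad G=\{y:\rho(Y',y)<\beta/4\}.$$
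It suffices to show that $|G|<\alpha n$.

Suppose otherwise. With probability at least $1/2$, a sample has at least $k'$ entries in $G$. Conditionally on this, the first $k'$ of them are independent and uniform in $G$. Let $U\subseteq R$ be the set of tests that they meet. Let $G_U$ consist of the items of $G$ lying in no test of $R\setminus U$.

All $k'$ entries belong to $G_U$. Summing over the possible sets $U$ gives
$$\Pr\big[|G_U|\le\beta|G|\big]\le2^{R_0}\beta^{k'}=1/2 .$$
For every $y\in G_U$, the sample meets all tests of $R$ that contain $y$. The average of $\rho(Y',y)$ over $G$ is therefore at least $\beta/4$. This contradicts the definition of $G$ and proves the claim.

Now draw $X\in[n]^x$ uniformly. With probability at least $1/2$, all $J$ of its subsequences of length $r$ have $\rho\ge2^{-\lambda}$. Independently draw $\ell+1$ samples for each of these $J$ subsequences. Let $D$ be the union of $D_0$ and all the samples. Then $u\le|D|\le d/2$, and $D$ is independent of $X$.

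With probability at least $2^{-1-(\ell+1)J\lambda}$, each sample meets every live test containing its subsequence. If $t\le c'd^r\log n$, with $c'$ small and $d$ large, this probability is at least $2n^{-1/4}$.

The probability that two drawn items coincide, counting the entries of $X$, or that one lies in $D_0$, is at most $d^2/n\le n^{-1/4}$. So with probability at least $n^{-1/4}$, the entries of $X$ form an $x$-set hidden by $D$.

Fix a set $D$ for which this holds for at least an $n^{-1/4}$ fraction of all $X$. By Lemma 6, a maximal disjoint family of hidden sets covers at most $4M$ items, and every hidden set meets these items. Hence $n^{-1/4}\le4Mx/n$. This is false for large $d$, since $M\le\sqrt n+1$ and $x$ is fixed. ∎

### E. Consequence

**Corollary 1.** *For sufficiently large $d$ and $n\ge d^{2g+8}$, the least number of non-adaptive tests achieving the guarantee of Theorem 1 is $\Theta(d^{g+1}(e+\log n))$. In the same range, the number of tests in Theorem 3(A) and (B) is optimal within a factor $O(\min\{\delta^{-1},\log d\})$.*

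*Proof.* Theorem 3 with $\delta=1/(\ell+1)$ gives the upper bound. For the lower bound, apply Theorem 4(ii) with $b=g$ and $a=(\lfloor d/(\ell+1)\rfloor+u-1)g\le\sqrt n$.

For the second statement, take $b=g$ and $a=\max\{g,\lfloor\delta d\rfloor\}$. Part (ii) gives the factor $O(\delta^{-1})$. Part (i) gives the factor $O(\log d)$ unless $M>cd$, in which case $\delta^{-1}=O(1)$. ∎

## VII. Conclusion

For fixed thresholds, accepting a number of false positives proportional to $|S|$ lowers the exponent of $d$ from $g+2$ to $g+1$, without any additional false negatives. The resulting number of tests is optimal for large $d$ and $n\ge d^{2g+8}$, and it is compatible with fast decoding.

Our bounds for general $(a,b)$ still differ by a factor $\log d$, and the further savings of Theorem 2 come without a fast decoder. We have not sought explicit designs or a good dependence on growing thresholds.

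## Appendix: Proof of Lemma 4

For (A), take $N=\lceil4/\eta\rceil$ copies of the identity map and return $W=[n]$.

For (B) and (C), start with a code $\varphi:[n]\to[q_0]^{N_0}$ satisfying $N_0\log q_0\ge\log n$. Put
$$q_1=\max\big\{q_0,\lceil(3(r+1)d/\eta)^2\rceil\big\},\qquad R=\Big\lceil\frac{4\log n}{\eta N_0\log q_1}\Big\rceil\le\lceil4/\eta\rceil .$$
Repeat each coordinate $R$ times. For every item and every resulting coordinate, append an independent uniform symbol of $[q_1]$. This defines $N=RN_0$ maps with alphabet size $q=q_0q_1$, and
$$4\eta^{-1}\log n\le N\log q_1\le N\log q=O(\delta^{-1}\log n+N_0\log q_1).$$

To verify (3), reveal the appended symbols of $V$ one at a time. Each repeats an earlier symbol in its coordinate with conditional probability at most $|V|/q_1$. So (3) fails for a nonempty $V$ with probability at most
$$\Big(\frac{3|V|}{\eta q_1}\Big)^{\eta N|V|}\le q_1^{-\eta N|V|/2}\le n^{-2|V|}.$$
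The sum over nonempty $V$ is less than 1, so we can fix suitable maps.

For list recovery, drop the appended symbols and merge the lists of repeated coordinates. The new lists have size at most $\Lambda'=\lceil4/\eta\rceil\Lambda=d^{O(1)}$. Every item that must be returned agrees with at least $\gamma N_0$ of them. In both codes below, items are identified with polynomials over a prime field through their digits.

*Case (B).* Let $k=\lceil\sqrt{\log n/\log d}\rceil$ and $N_0=k/\gamma$. Let $q_0$ be a prime between $\max\{n^{1/k},N_0\}$ and twice that number. Use the Reed–Solomon code of dimension $k$ and length $N_0$. Then
$$N_0\log q_1=O(\log n+k\log k+k\log d)=O(\log n).$$
Interpolate through every choice of $k$ coordinates and one list entry at each. This produces at most $\binom{N_0}k(\Lambda')^k=d^{O(k)}$ candidates, including all required items. Both $d^k$ and $q$ are $2^{O(\sqrt{\log n\log d})}$, and so is the running time.

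*Case (C).* We use the codes of Parvaresh and Vardy [19], with the recovery argument of Guruswami, Umans and Vadhan [20]. Let $k=\lceil\log n\rceil+1$, and let $z$ be the least integer with $k^z>2\Lambda'/\gamma$. Choose a prime $p\in[2k^2z/\gamma,4k^2z/\gamma]$ and an irreducible $E\in\mathbb F_p[Y]$ of degree $k$.

For $f$ of degree less than $k$, put $f_i=f^{k^i}\bmod E$. The symbol of $f$ at $y\in\mathbb F_p$ is $(f_0(y),\dots,f_{z-1}(y))$. Since $z=O(k)$, we have $N_0=p=O(k^3)$ and
$$q_0=p^z=(k^z)^{O(1)}=\mathrm{poly}(d,\log n).$$
In particular, $N_0\log q_1=O(\log^4n)$.

By linear algebra, find a nonzero polynomial $\Phi(Y,Y_0,\dots,Y_{z-1})$ that vanishes at all the listed points, of which there are at most $p\Lambda'$. We can require degree less than $\lceil\gamma p/2\rceil$ in $Y$ and less than $k$ in each $Y_i$, because $\lceil\gamma p/2\rceil k^z>p\Lambda'$.

If $f$ agrees with at least $\gamma p$ lists, then $\Phi(Y,f_0,\dots,f_{z-1})$ has at least $\gamma p$ roots. Its degree is less than $\gamma p/2+k^2z\le\gamma p$, so it is zero.

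Divide $\Phi$ by the largest power of $E$ that divides it; this preserves the identity. Over the field $\mathbb F_p[Y]/(E)$, the element $f$ is then a root of $\Phi(Y,Z,Z^k,\dots,Z^{k^{z-1}})$, a nonzero polynomial in $Z$ of degree less than $k^z$. Berlekamp's algorithm [21] finds all its roots deterministically in time $\mathrm{poly}(p,k,k^z)=\mathrm{poly}(d,\log n)$. ∎
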